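\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{property}{Property}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\vm}{v^{\max}}
\newcommand{\um}{u^{\max}}

\title{Alignment from Least Effort: Cooperative Constraint-Driven Flocking with Switching Neighborhoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ double-integrator agents, in two or more dimensions, that jointly minimize control energy over an infinite horizon under a rule involving only their relative positions. Suppose the rule has finite range and is either a closed constraint or a lower semicontinuous semialgebraic penalty. We prove that along every optimal trajectory of finite cost, all velocities converge at the rate $1/t$, and agents that meet at arbitrarily late times have the same limit. The rate is sharp. No connectivity, dwell time, or convexity is assumed, and speed and control limits are allowed. Without these limits, the flock splits into clusters of bounded diameter. For closed constraints of any range, again without limits, the squared velocity disagreement decreases at exactly three times the remaining energy. These results apply to the cooperative form of the flocking model of Beaver and Malikopoulos with switching $k$-nearest neighbors. They do not cover agents that minimize only their own costs.
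\end{abstract}

\section{Introduction}

Most flocking controllers follow Reynolds \cite{Reynolds} in telling each agent, or boid, to avoid its neighbors, stay near them, and match their velocity. The third instruction writes the desired outcome into the controller. Working in the constraint-driven paradigm \cite{Egerstedt}, Beaver and Malikopoulos \cite{BM} proposed to delete it. Their boids spend as little energy as they can while avoiding collisions and staying close to the centroid of their $k$ nearest neighbors, and alignment is expected to follow. They argued for velocity consensus on a fixed connected topology, with no slack in the constraints and no speed or control limits. Switching neighborhoods and the behavior of the slack were left open.

In this paper, we address both questions for a flock that minimizes its total cost over an infinite horizon. The particular aggregation rule turns out to matter very little. Least effort produces alignment under a large class of rules on positions, including nonconvex and discontinuous ones.

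Our contributions concern optimal trajectories of finite cost in dimension $d\geq2$.
(1) For every rule of finite range $h$ that is a closed constraint or a lower semicontinuous semialgebraic penalty, the velocities converge at the sharp rate $1/t$, with or without speed and control limits (Theorem~\ref{thm:rate}). This includes the rule of \cite{BM}, with switching and slack, when neighbors must lie within a sensing radius (Corollary~\ref{cor:finite}).
(2) For the same rules without limits, each boid stays a bounded distance from a uniform straight motion. For closed constraints the distance is at most $h$ times a polynomial in $N$, whatever the constraint and the initial state (Theorem~\ref{thm:tube}).
(3) For closed constraints of any range, without limits, the velocity disagreement obeys an exact dissipation law (Theorem~\ref{thm:law}). For the rule of \cite{BM} without slack, velocity matching then holds asymptotically with no sensing radius and no connectivity hypothesis (Corollary~\ref{cor:infinite}).

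Section~\ref{sec:background} reviews earlier work. Section~\ref{sec:problem} states the problem, and Section~\ref{sec:solution} contains the results and their proofs. Section~\ref{sec:conclusion} describes what remains open.

\section{Flocking With and Without Alignment}\label{sec:background}

Convergence theorems for flocks usually rest on a velocity-averaging term. This is so for switching networks that remain connected \cite{Tanner}, for the Cucker--Smale model \cite{CS}, and for its topological version \cite{Haskovec}. Chazelle \cite{Chazelle} dispensed with connectivity hypotheses in a model that averages over metric neighbors and uses a hysteresis rule. In optimal control and game formulations, velocity differences are typically penalized in the cost \cite{Bailo,SS}.

Models without an alignment rule are surveyed by Str\"ombom \cite{Strombom}, who notes that they do not yet amount to a general theory. Jond et al.\ \cite{Jond} build an alignment term from displacements divided by elapsed time. In the constraint-driven setting, emergent swarming with switching neighbors has been demonstrated in simulation \cite{BM2}. Minimum-energy collision avoidance has been characterized for two robots on a fixed horizon \cite{Kamm}. We know of no earlier theorem that derives alignment from energy minimization under switching neighborhoods.

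Several of our tools are classical. We retime trajectories as in \cite{Hollerbach}. Our iteration is a form of hole filling \cite{Widman}, and similar comparisons with cheap controls appear in turnpike theory \cite{GHS}. The dissipation law expresses the vanishing of the Hamiltonian on an infinite horizon \cite{Michel}, in a form that needs no regularity of the constraint. The main new step is Lemma~\ref{lma:competitor}, which cheaply converts a low-cost stretch of any motion into rigid groups that never meet again.

\section{Problem Formulation}\label{sec:problem}

Let $\A=\{1,\dots,N\}$, $N\geq2$, index boids in $\R^d$, $d\geq2$, with
\begin{equation}\label{eq:dyn}
\dot p_i=v_i,\quad \dot v_i=u_i,\quad \|v_i\|\leq\vm,\quad\|u_i\|\leq\um,
\end{equation}
where $\vm,\um\in(0,\infty]$. The flock is \emph{without limits} if both are infinite. We write $p,v,u\in\R^{dN}$ for the stacked vectors and $s_{ij}=p_j-p_i$. All norms are Euclidean. A \emph{trajectory} is a solution of \eqref{eq:dyn} with locally square-integrable control. The letter $C$ denotes constants, at least $1$, that depend only on $d$.

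\begin{definition}[Rule]
A \emph{rule} is a lower semicontinuous function $W:\R^{dN}\to[0,\infty]$ that is unchanged when all boids are translated by the same vector. It is \emph{hard} if it takes only the values $0$ and $\infty$, so that it encodes a closed constraint. It is \emph{semialgebraic} if its epigraph is a finite Boolean combination of sets defined by polynomial inequalities.
\end{definition}

\begin{definition}[Range]\label{def:range}
A partition of $\A$ into blocks is \emph{$r$-separated} in a configuration $x\in\R^{dN}$ if $\|x_i-x_j\|>r$ whenever $i$ and $j$ lie in different blocks. A rule has \emph{range} $h\in(0,\infty)$ if $W(x)=W(y)$ whenever $y$ is obtained from $x$ by translating each block of a partition that is $h$-separated in both $x$ and $y$.
\end{definition}

\begin{problem}\label{prb}
Given $p(0)$ and $v(0)$, minimize $V(0)$ over all trajectories, where
\begin{equation}
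V(t)=\int_t^\infty\big(\|u(s)\|^2+W(p(s))\big)\,ds.
\end{equation}
\end{problem}

We call a minimizer of finite cost \emph{optimal}. Our main theorem needs only the following weaker property, an analogue of quasi-minimality \cite{GG}.

\begin{definition}[Efficiency]
For $Q\geq1$, a trajectory of finite cost is \emph{$Q$-efficient} if, for every $t\geq0$, $V(t)$ is at most $Q$ times the cost on $[t,\infty)$ of any trajectory with the same state at time $t$.
\end{definition}

Optimal trajectories are $1$-efficient. Some optimality is needed for alignment. Indeed, two free boids can part and meet again at unit relative speed after time $2^n$ using energy $O(2^{-n})$, so they can do this forever at finite cost.

Our main example is the rule of \cite{BM}, with an optional sensing radius $h$.

\begin{definition}[Nearest-neighbor rule]\label{def:knn}
Fix $1\leq k<N$, radii $R,D>0$ and $h\in[2R,\infty]$, and weights $\alpha_i\in(0,\infty]$. A \emph{neighborhood} $\mathcal N_i$ is any set of $k$ other boids nearest to $i$. The \emph{slack} of $i$ is
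\[
\eta_i^2(x)=\min_{\mathcal N_i}\ \max\Big\{0,\Big\|x_i-\frac1k\sum_{j\in\mathcal N_i}x_j\Big\|^2-D^2\Big\}.
\]
We set $W(x)=\infty$ if two boids are closer than $2R$, or if some boid has fewer than $k$ others within distance $h$. Otherwise $W(x)=\sum_i\alpha_i\eta_i^2(x)$, with $\infty\cdot0=0$.
\end{definition}

The minimum matters only at ties, where it makes $W$ lower semicontinuous. This rule is semialgebraic, and it is hard if every $\alpha_i=\infty$. If $h<\infty$ it has range $h$, because it depends only on the displacements of length at most $h$. If $h=\infty$, Problem~\ref{prb} sums the individual costs of \cite[Problem~1]{BM}, up to a factor of two, on an infinite horizon.

In Section~\ref{sec:finite} we impose the following assumption.

\begin{assumption}\label{as}
The rule has range $h<\infty$ and is hard or semialgebraic.
\end{assumption}

Assumption~\ref{as} places no restriction on how often neighborhoods switch, so chattering and Zeno behavior need not be excluded. For a hard rule it requires no regularity of the feasible set beyond closedness.

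\subsection{The Information Structure}

In \cite{BM}, each boid minimizes its own cost using local observations. Problem~\ref{prb} is instead cooperative and uses the whole initial state. Its solutions are Nash equilibria if each boid is charged its own energy plus the whole penalty $W$. They need not be equilibria if each boid is charged only its own slack. Theorem~\ref{thm:rate} applies to a decentralized controller whenever the resulting trajectory is $Q$-efficient for some $Q$, but we do not construct such a controller.

\section{Optimal Solution Properties}\label{sec:solution}

We begin with existence.

\begin{property}
If some trajectory from a given state has finite cost, then an optimal one exists. This is the case if $\um=\infty$, $W$ vanishes near $p(0)$, and $v(0)$ obeys the speed limit.
\end{property}

\begin{proof}
The controls of a minimizing sequence have a subsequence that converges weakly in $L^2(0,\infty)$. Along it, positions and velocities converge pointwise. The limits in \eqref{eq:dyn} are closed and convex, so they are preserved. The energy is weakly lower semicontinuous, and Fatou's lemma applies to the penalty. For the last claim, brake to rest quickly along a straight line.
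\end{proof}

\subsection{The Finite Range Case}\label{sec:finite}

Assumption~\ref{as} holds throughout this subsection. First we show that a small penalty can be removed by a maneuver of uniformly bounded acceleration.

\begin{lemma}\label{lma:repair}
There are $\kappa\in(0,\infty]$ and $b\geq0$, depending only on $W$ and $h$, with the following property. If $W(x)<\kappa$, there is a path $\gamma:[0,1]\to\R^{dN}$ with Lipschitz derivative such that
\begin{gather*}
\gamma(0)=x,\quad\dot\gamma(0)=\dot\gamma(1)=0,\quad W(\gamma(1))=0,\\
\|\ddot\gamma\|\leq b,\quad\|\gamma-x\|\leq h,\quad W(\gamma)\leq W(x).
\end{gather*}
For a hard rule we take $\kappa=\infty$ and $b=0$.
\end{lemma}

\begin{proof}
If $W(x)=0$, the constant path works, which settles the hard case. Let $W$ be semialgebraic. Partition $\A$ into the components of the graph joining boids at distance at most $3h$ in $x$. Each has diameter at most $3Nh$, so the components can be translated into a fixed bounded region where they are still $3h$-separated. By Definition~\ref{def:range}, a path for the translated configuration translates back to a path for $x$. Hence it suffices to treat $x$ in one of finitely many closed cubes $X\subset\R^{dN}$ of diameter at most $h$.

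The set $E=\{(x,y):x\in X,\ W(x)\leq y\leq1\}$ is compact and semialgebraic. Hardt's triviality theorem \cite[Thm.~9.3.2]{BCR} gives $\kappa\in(0,1)$, a semialgebraic set $F$, and a semialgebraic homeomorphism
\[
\Psi:F\times(0,\kappa)\to E\cap\{0<y<\kappa\}
\]
that preserves the last coordinate. If $0<W(x)<\kappa$, write $(x,W(x))=\Psi(z,W(x))$ and follow the first component of $\Psi(z,y)$ as $y$ decreases to $0$. A bounded semialgebraic path has a limit, and $E$ is closed. We thus obtain a continuous path in $X$ from $x$ to a zero of $W$, along which $W\leq W(x)$. These paths form a semialgebraic family indexed by $x$.

We reparametrize them by the method of Yomdin and Gromov \cite{Gromov}. By cell decomposition with parameters, each path splits into a number of arcs, bounded independently of $x$, with the following property. Each arc is constant or, when parametrized affinely by its fastest coordinate, is a map $c:[0,1]\to X$ that is $C^2$ in the interior, with every coordinate of $c''$ monotone and of constant sign. Then $|c_l'|\leq h$ and $\int|c_l''|\leq2h$ for each coordinate $l$, so $|c_l''(s)|\leq2h/\min\{s,1-s\}$.

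Substitute $s=3\theta^2-2\theta^3$. Since $(ds/d\theta)^2\leq36\min\{s,1-s\}$, the coordinates of the new arc have second derivatives at most $78h$ in absolute value, and its velocity vanishes at both ends. Concatenating the arcs and rescaling time gives $\gamma$.
\end{proof}

The next lemma bounds the cost of an entire future by the cost of one window.

\begin{lemma}\label{lma:competitor}
Let $p$ be any trajectory of finite cost, $t\geq0$, and $T>0$. Put $\Delta=V(t)-V(t+T)$, $H=N^2(h+b)$, and
\[
r=3\sqrt{T^3\Delta}+64dH,\qquad\delta=\frac{T}{128N^3},\qquad a=\frac{r}{16\delta}.
\]
Suppose that
\begin{equation}\label{eq:small}
8\Delta<\kappa T,\qquad a\leq\vm,\qquad12a\leq\delta\um.
\end{equation}
Then some trajectory with the same state at time $t$ has cost at most $CN^{10}(\Delta+H^2/T^3)$ on $[t,\infty)$.
\end{lemma}

\begin{proof}
Shift time so that the window is $[0,T]$, and put $\lambda=\sqrt{T^3\Delta}$.

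\emph{Step 1: an instant at which close pairs are slow.}
By the Cauchy--Schwarz inequality, each $v_i$ varies by at most $\lambda/T$ on the window. So $\dot s_{ij}$ stays within $2\lambda/T$ of $\dot s_{ij}(0)$, and $s_{ij}$ stays within $2\lambda$ of $\ell_{ij}(t)=s_{ij}(0)+t\dot s_{ij}(0)$. Let $t_{ij}\in\R$ minimize $\|\ell_{ij}\|$. Then $\|\ell_{ij}(t)\|\geq|t-t_{ij}|\,\|\dot s_{ij}(0)\|$.

There are fewer than $N^2/2$ pairs. Hence the points $t_0\in[0,T/2]$ at distance at least $T/(4N^2)$ from every $t_{ij}$ form a set of measure at least $T/4$. Writing $t_1=t_0+\delta/2$, define
\[
\Phi(t_0)=T\,W(p(t_1))+\int_0^{\delta/2}W(p(t_1-s))\sqrt{\delta/s}\,ds.
\]
Fubini's theorem gives $\int_0^{T/2}\Phi\leq(T+\sqrt2\,\delta)\Delta\leq2T\Delta$. We may therefore fix $t_0$ in that set with $\Phi(t_0)\leq8\Delta$.

Put $\rho_{ij}=\|s_{ij}(t_0)\|$. On the whole window,
\begin{equation}\label{eq:slow}
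\|\dot s_{ij}\|\leq\frac{4N^2}{T}(\rho_{ij}+2\lambda)+\frac{2\lambda}{T}\leq\frac{\max\{\rho_{ij},r\}}{16N\delta}.
\end{equation}
Let the blocks be the components of the graph joining $i$ and $j$ when $\rho_{ij}\leq r$. By \eqref{eq:slow}, velocities within a block differ by at most $a$. For $i$ and $j$ in different blocks, $\rho_{ij}>r$ and
\begin{equation}\label{eq:apart}
\|s_{ij}\|\geq\tfrac{31}{32}\rho_{ij}>3h\quad\text{on }[t_0,t_1].
\end{equation}

\emph{Step 2: block velocities that avoid all later encounters.}
In each block choose a boid $\beta$, and give every member $i$ of the block the vector
\[
w_i=\Big(1-\frac{a}{2\vm}\Big)v_\beta(t_0)+\xi_\beta.
\]
Here the $\xi_\beta$ are independent and uniform on the centered cube of half-side $a/(4\sqrt d)$. Then
\begin{equation}\label{eq:w}
\|w_i\|\leq\vm-a/4,\qquad\|w_i-v_i(t_0)\|\leq2a.
\end{equation}
Since $\lambda/T\leq a$, we also have $\|w_i-v_i\|\leq3a$ on the window. For $i$ and $j$ in different blocks, \eqref{eq:slow} and \eqref{eq:w} give
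\begin{equation}\label{eq:wrel}
\|w_j-w_i\|\leq\frac{\rho_{ij}}{16\delta}+4a\leq\frac{\rho_{ij}}{3\delta}.
\end{equation}
We claim that with positive probability all such pairs satisfy
\begin{equation}\label{eq:miss}
\|s_{ij}(t_1)+\theta(w_j-w_i)\|>3h\quad\text{for all }\theta\in\R.
\end{equation}

Fix a pair and a unit vector $e$ orthogonal to $s_{ij}(t_1)$, which exists because $d\geq2$. If \eqref{eq:miss} fails, then by \eqref{eq:apart} the angle between $s_{ij}(t_1)$ and $w_j-w_i$ has sine at most $6h/\rho_{ij}$. By \eqref{eq:wrel}, $|e\cdot(w_j-w_i)|\leq2h/\delta$. Some coordinate of $e$ has absolute value at least $1/\sqrt d$, so $e\cdot\xi_\beta$ has density at most $2d/a$. The failure probability is thus at most $8dh/(a\delta)=128dh/r\leq2/N^2$. A union bound proves the claim, and we fix such a choice.

\emph{Step 3: braking the internal motion of each block.}
We slow down along the original path, starting at times when the control has room to spare. Let
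\[
G=\{s\in[t_0,t_0+\delta/4]:\|u(s)\|\leq\um/2\}.
\]
By \eqref{eq:small}, $\delta(\um)^2\geq144a^2/\delta\geq32\Delta$. Chebyshev's inequality then gives $|G|\geq\delta/8$.

Define a Lipschitz function $g$ on $[t_0,t_1]$ as follows. On the first half, $g(t_0)=1$ and $g'=-\mathbf 1_G/(2|G|)$. On the second half, $g(s)=2(t_1-s)/\delta$. Then $|g'|\leq4/\delta$ and $(t_1-s)/\delta\leq g(s)\leq1$. Let $\tau:[t_0,t_2]\to[t_0,t_1]$ be the inverse of $s\mapsto t_0+\int_{t_0}^sg^{-1/2}$. We have $t_2-t_0\leq\sqrt2\,\delta$ and $0\leq t-\tau(t)\leq\delta$. The derivative $\dot\tau=\sqrt{g(\tau)}$ is Lipschitz and falls from $1$ to $0$.

Let $q=p$ on $[0,t_0]$, and on $[t_0,t_2]$ let
\[
q_i(t)=p_i(\tau(t))+(t-\tau(t))\,w_i.
\]
Differentiating gives
\begin{align}
\dot q_i&=\dot\tau\,v_i(\tau)+(1-\dot\tau)w_i,\label{eq:qv}\\
\ddot q_i&=g(\tau)u_i(\tau)+\tfrac12g'(\tau)\big(v_i(\tau)-w_i\big).\label{eq:qu}
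\end{align}
By \eqref{eq:qv}, the velocity is continuous at $t_0$ and obeys the speed limit. The last term in \eqref{eq:qu} has norm at most $6a/\delta\leq\um/2$. It vanishes unless $\tau\in G$ or $g(\tau)\leq1/2$, and in those cases the first term has norm at most $\um/2$. So the control limit holds too. The energy spent on $[t_0,t_2]$ is at most $2\Delta+CNa^2/\delta$.

For $i$ and $j$ in different blocks, \eqref{eq:apart} and \eqref{eq:wrel} give $\|q_j-q_i\|\geq\rho_{ij}/2>h$. Hence $W(q)=W(p(\tau))$ by Definition~\ref{def:range}. The penalty paid is $\int_{t_0}^{t_1}W(p)\,g^{-1/2}$, which is at most the second term of $\Phi(t_0)$.

\emph{Step 4: removing the remaining penalty.}
Since $W(p(t_1))\leq8\Delta/T<\kappa$, Lemma~\ref{lma:repair} gives a path $\gamma$ from $p(t_1)$. Extend it by a constant after time $1$. For $t\geq t_2$, let
\[
q_i(t)=\gamma_i\big((t-t_2)/T\big)+(t-t_1)w_i.
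\]
Position and velocity are continuous at $t_2$. The limits hold by \eqref{eq:w}, because $b/T\leq a/4$ and $b/T^2\leq a/\delta\leq\um$. By \eqref{eq:apart} and \eqref{eq:miss}, the blocks are $h$-separated in both $\gamma$ and $q$, so these configurations have the same penalty. The cost after $t_2$ is therefore at most $b^2/T^3+T\,W(p(t_1))$.

In total, $q$ costs at most
\[
3\Delta+\Phi(t_0)+CNa^2/\delta+b^2/T^3\leq CN^{10}r^2/T^3,
\]
and $r^2\leq C(T^3\Delta+H^2)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:rate}
Let Assumption~\ref{as} hold, and let $p$ be $Q$-efficient. Then there are $t_*\geq0$ and $v^\infty\in\R^{dN}$ such that
\begin{equation}\label{eq:rate}
V(t)\leq\frac{B^2}{t^3},\qquad\|v(t)-v^\infty\|\leq\frac Bt\qquad(t>t_*),
\end{equation}
where $B=CQ^2N^{22}(h+b)$. Two boids that are within distance $h$ at arbitrarily late times have the same limit velocity. For a hard rule without limits, $b=0$ and $t_*=0$, so the bounds are uniform over all such rules and all initial states.
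\end{theorem}

\begin{proof}
Let $M=CQN^{10}$, with $C$ from Lemma~\ref{lma:competitor}. For $\epsilon>0$, put $T_\epsilon=(4MH^2/\epsilon)^{1/3}$. If $T=T_\epsilon$ and $\Delta\leq\epsilon$, then $r$ is bounded independently of $\epsilon$, while $T_\epsilon\to\infty$ as $\epsilon\to0$. Hence \eqref{eq:small} holds for all $\epsilon$ below some $\epsilon_*>0$. For a hard rule without limits we may take $\epsilon_*=\infty$.

For $\epsilon<\epsilon_*$, consider the interval $I_\epsilon=\{t:\epsilon/2\leq V(t)\leq\epsilon\}$. If $[t,t+T_\epsilon]\subset I_\epsilon$, then efficiency and Lemma~\ref{lma:competitor} give
\[
\epsilon/2\leq V(t)\leq M\big(V(t)-V(t+T_\epsilon)\big)+\epsilon/4.
\]
So $V$ drops by at least $\epsilon/(4M)$ across each such window. At most $2M$ consecutive windows fit in $I_\epsilon$, and therefore $|I_\epsilon|\leq3MT_\epsilon$.

Choose $t'$ with $2V(t')<\epsilon_*$, taking $t'=0$ if $\epsilon_*=\infty$. Let $t>t_*:=2t'$ with $V(t)>0$. The interval $[t',t]$ is covered by the sets $I_\epsilon$ with $\epsilon=2^jV(t)<\epsilon_*$ and $j\geq1$. Summing their lengths gives
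\[
t/2\leq CM^{4/3}H^{2/3}V(t)^{-1/3},
\]
that is, $V(t)\leq CM^4H^2/t^3$. By the Cauchy--Schwarz inequality on dyadic intervals,
\[
\int_t^\infty\|u\|\leq\sum_{j\geq0}\sqrt{2^jt\,V(2^jt)}\leq\frac{CM^2H}{t}.
\]
This proves \eqref{eq:rate}. The claim about pairs follows from $s_{ij}(t)/t\to v_j^\infty-v_i^\infty$.
\end{proof}

A \emph{cluster} is a maximal set of boids with the same limit velocity.

\begin{corollary}\label{cor:finite}
Consider a $Q$-efficient trajectory of the nearest-neighbor rule with $h<\infty$, any weights, and any limits.
\begin{enumerate}
\item After a finite time, every neighborhood of a boid lies in its own cluster. In particular, every cluster has at least $k+1$ members.
\item The slack satisfies $\int_t^\infty\eta_i^2=O(t^{-3})$.
\item The flock reaches velocity consensus at the rate $1/t$ if $N\leq2k+1$, or if the pairs that are neighbors at arbitrarily late times form a connected undirected graph.
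\end{enumerate}
The same conclusions hold for $h=\infty$ if the distances from boids to their neighbors stay bounded.
\end{corollary}

\begin{proof}
The sensing condition is closed, so finite cost forces it at all times. Distances between different clusters tend to infinity. The three claims now follow from Theorem~\ref{thm:rate}. For the last statement, impose a finite sensing radius that the trajectory respects. This leaves its cost unchanged and lowers no other cost, so it is still $Q$-efficient.
\end{proof}

The bound \eqref{eq:rate} still allows a cluster to spread like $\log t$. We exclude this for optimal trajectories by a discrete maximum principle.

\begin{lemma}\label{lma:sort}
Let $I\subset(0,\infty)$ be a compact interval and $L\geq h$. Let $y_1,\dots,y_n\in C^1(I)$ be real functions with $|\dot y_i(t)|\leq L/t$. Suppose that for every $S\subseteq\{1,\dots,n\}$, the sum $\sum_{i\in S}y_i$ is a polynomial of degree at most three on each open subinterval where $y_i-y_j>h$ for all $i\in S$ and $j\notin S$. Then each $y_i$ has oscillation at most $Cn^4L$ on $I$.
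\end{lemma}

\begin{proof}
On the later half of such a subinterval, of length $\ell$, the sum has derivative at most $2nL/\ell$ in absolute value. By equivalence of norms on quadratics, its oscillation on the whole subinterval is at most $\omega:=CnL\geq h$.

Let $Y_m(t)$ be the sum of the $m$ largest values $y_i(t)$, with $Y_0=0$. For $0<m<n$, the gap below the $m$th largest value is $\Gamma_m=2Y_m-Y_{m-1}-Y_{m+1}\geq0$. On any interval where $\Gamma_m>h$, the top $m$ indices do not change, so $Y_m$ has oscillation at most $\omega$. The same bound holds for $Y_n$ on all of $I$.

Fix $t_0\in I$ and put
\[
F_m(t)=Y_m(t)-Y_m(t_0)-2\omega\,m(n-m).
\]
Let the maximum $F^*$ over all $m$ and $t$ be attained at $(m,t_1)$, and suppose $F^*>\omega$. Then $0<m<n$. At any time with $F_m\geq F^*-\omega$,
\[
-2\omega\leq2F_m-F_{m-1}-F_{m+1}=\Gamma_m-\Gamma_m(t_0)-4\omega,
\]
so $\Gamma_m\geq2\omega>h$. Let $I'$ be the component of $\{\Gamma_m>h\}$ containing $t_1$. On its closure we have $F_m\geq F^*-\omega$, and hence $\Gamma_m>h$. Thus $I'$ is open and closed in $I$, so $I'=I$. This gives $F_m(t_0)\geq F^*-\omega>0$, a contradiction.

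Hence $F^*\leq\omega$ for every $t_0$, and each $Y_m$ has oscillation at most $2n^2\omega$. The range of $y_i$ is an interval covered by the ranges of the $n$ functions $Y_m-Y_{m-1}$. Its length is at most $4n^3\omega$.
\end{proof}

\begin{theorem}\label{thm:tube}
Let Assumption~\ref{as} hold, and let $p$ be optimal for a flock without limits. Then, for all $i\in\A$ and $t\geq t_*$,
\[
\|p_i(t)-p_i(t_*)-(t-t_*)v_i^\infty\|\leq CN^7B.
\]
In particular, every cluster has bounded diameter. If the rule is hard, then for all $t\geq0$,
\[
\|p_i(t)-p_i(0)-t\,v_i^\infty\|\leq CN^{29}h.
\]
\end{theorem}

\begin{proof}
Suppose a set $S\subseteq\A$ is $h$-separated from its complement during an open interval. Adding the same small, smooth, compactly supported displacement $\phi(t)$ to all members of $S$ leaves the penalty unchanged. Optimality gives $\int\ddot\phi\cdot\sum_{j\in S}u_j=0$. So $\sum_{j\in S}p_j$ is a polynomial of degree at most three on that interval.

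Consider a pair with $\nu_{ij}=\|v_j^\infty-v_i^\infty\|>0$, and put $\theta_{ij}=4B/\nu_{ij}$. For $t>\max\{t_*,\theta_{ij}\}$, the component of $\dot s_{ij}$ along $v_j^\infty-v_i^\infty$ is at least $\nu_{ij}/2$. Those of these times at which $\|s_{ij}\|\leq h$ thus lie in an interval of length $4h/\nu_{ij}\leq\theta_{ij}$. Hence they lie in $[\zeta_{ij},2\zeta_{ij}]$ for some $\zeta_{ij}\geq\theta_{ij}$.

Cut $(t_*,\infty)$ at all points $\theta_{ij}$, $\zeta_{ij}$, and $2\zeta_{ij}$. This gives at most $2N^2$ open intervals. It suffices to bound the oscillation of $p_i(t)-tv_i^\infty$ by $CN^5B$ on each such interval $I$. If $I$ lies in one of the intervals $[\zeta,2\zeta]$, then \eqref{eq:rate} gives the bound $B\ln2$.

Otherwise, join two boids if they come within distance $h$ during $I$. Every joined pair $j,l$ satisfies $\nu_{jl}\leq4B/t$ throughout $I$. Let $S_0$ be the component of $i$. For a unit vector $e$ and $j\in S_0$, put $y_j(t)=e\cdot(p_j(t)-tv_i^\infty)$. Then $|\dot y_j|\leq4NB/t$. A subset of $S_0$ whose values $y_j$ exceed the remaining ones by more than $h$ is $h$-separated from all other boids. By the first paragraph, Lemma~\ref{lma:sort} applies with $L=4NB$ on every compact subinterval of $I$. Since $e$ is arbitrary, this gives the required bound.
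\end{proof}

\subsection{The Unlimited Range Case}

We now drop Assumption~\ref{as}. Write $\bar p$ and $\bar v$ for the mean position and velocity, and define the \emph{velocity disagreement} $\sigma\geq0$ by $\sigma^2=\sum_i\|v_i-\bar v\|^2$.

\begin{theorem}\label{thm:law}
Let $W$ be any hard rule, and let $p$ be optimal for a flock without limits. Then $\bar v$ is constant, and
\begin{gather}
\frac{d}{dt}\sigma^2(t)=-3V(t),\label{eq:law}\\
\lim_{t\to\infty}\big(v(t)-p(t)/t\big)=0.\label{eq:hubble}
\end{gather}
If $\sum_i\|p_i-\bar p\|^2\leq\varrho^2$ on $[0,T]$, then $\sigma(T)\leq11\varrho/T$, independently of $N$, $d$, and the rule.
\end{theorem}

\begin{proof}
Subtracting the mean control from every $u_i$ preserves all relative positions, and it lowers the energy unless that mean vanishes. So $\bar v$ is constant. After a change of inertial frame we may assume $\bar p\equiv0$ and $\sigma=\|v\|$.

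Let $\psi\in C_c^\infty(0,\infty)$, and let $\ddot\phi=\psi$ with $\phi(0)=\dot\phi(0)=0$. For small $|\epsilon|$, the map $\tau(t)=t+\epsilon\phi(t)$ is a diffeomorphism of $[0,\infty)$. The trajectory $p\circ\tau$ has the same initial state as $p$ and visits the same configurations, so it satisfies the rule. Its control is $\dot\tau^2u(\tau)+\epsilon\psi\,v(\tau)$. Substituting $s=\tau(t)$ and using dominated convergence, its cost is
\[
V(0)+\epsilon\int_0^\infty\big(3\dot\phi\|u\|^2+2\psi\,u\cdot v\big)\,ds+o(\epsilon).
\]
Fubini's theorem gives $\int\dot\phi\|u\|^2=\int\psi V$. Optimality therefore yields $2u\cdot v=-3V$ almost everywhere. As $V$ is continuous, \eqref{eq:law} follows.

For $t'<t$, integration by parts gives
\[
(t-t')v(t)-\big(p(t)-p(t')\big)=\int_{t'}^t(s-t')u(s)\,ds.
\]
Moreover, $\int_{t'}^t(s-t')\|u\|^2ds\leq\int_{t'}^tV$. By the Cauchy--Schwarz inequality and \eqref{eq:law},
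\begin{equation}\label{eq:chord}
\Big\|v(t)-\frac{p(t)-p(t')}{t-t'}\Big\|^2\leq\frac{\sigma^2(t')-\sigma^2(t)}{6}.
\end{equation}
Since $\sigma$ is nonincreasing, it converges and $v$ is bounded. Letting $t\to\infty$ and then $t'\to\infty$ in \eqref{eq:chord} proves \eqref{eq:hubble}.

Finally, let $t>0$ maximize $t\sigma(t)$ on $[0,T]$, and take $t'=3t/5$. Then $\sigma(t')\leq\frac53\sigma(t)$, so \eqref{eq:chord} gives
\[
\sigma(t)\leq5\varrho/t+\sqrt{8/27}\,\sigma(t).
\]
Since $\sqrt{8/27}<6/11$, we get $T\sigma(T)\leq t\sigma(t)\leq11\varrho$.
\end{proof}

Thus $\sigma$ is a Lyapunov function common to all hard rules. By \eqref{eq:hubble}, consensus can fail only if the diameter of the flock grows linearly. The same relation shows that the displacement quotient used in \cite{Jond} is asymptotically exact along these trajectories.

\begin{corollary}\label{cor:infinite}
Consider an optimal trajectory of the hard nearest-neighbor rule with $h=\infty$, without limits. Let $\mathcal N_i(t)$ be a neighborhood for which $i$ has zero slack at time $t$. Then, for every $i\in\A$,
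\begin{equation}\label{eq:match}
v_i(t)-\frac1k\sum_{j\in\mathcal N_i(t)}v_j(t)\longrightarrow0.
\end{equation}
Suppose also that, at each instant of some sequence $t_n\to\infty$, some boid can be reached from every boid along arrows $i\to j\in\mathcal N_i(t_n)$. Then every velocity converges to $\bar v(0)$.
\end{corollary}

\begin{proof}
By \eqref{eq:hubble}, the left side of \eqref{eq:match} has norm at most $D/t+o(1)$. For the second claim, pass to a subsequence along which the graph is fixed and $v(t_n)$ converges. In the limit, each velocity is the mean of its neighbors' velocities. The boids that maximize a given coordinate form a set closed under the arrows, and so do those that minimize it. Both sets contain the commonly reachable boid, so the coordinate is constant over $\A$. Hence $\sigma(t_n)\to0$, and $\sigma$ is nonincreasing.
\end{proof}

Equation \eqref{eq:match} is Reynolds' velocity-matching rule, recovered under arbitrary switching. When $h=\infty$, undirected connectivity does not suffice for consensus. For $k=2$ and $D\geq2R$, let two distant equilateral triangles of side $D$, symmetric about a resting seventh boid, fly apart at constant velocity. This motion costs nothing, and its undirected neighbor graph is always connected.

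Finally, we show that the powers of $t$ in our estimates are sharp. Identify a plane in $\R^d$ with $\mathbb C$, and let $\mathrm i$ be the imaginary unit.

\begin{property}\label{prp:sharp}
For $\varrho_0>0$ and a flock without limits, the trajectory
\[
p_j(t)=\varrho_0\,e^{2\pi\mathrm ij/N}(1+t)^{\mathrm i},\qquad j\in\A,
\]
is optimal for every hard rule that admits it and that forces $\|p_j-\bar p\|\leq\varrho_0$ for all $j$. It has $\|v_j(t)\|=\varrho_0/(1+t)$ and $V(t)=\frac23N\varrho_0^2(1+t)^{-3}$.
\end{property}

\begin{proof}
Differentiation gives the two formulas, as well as $p^{(4)}=-10(1+t)^{-4}p$. Let $q$ be a competitor of finite cost. Subtracting its mean position preserves the initial state and does not raise the cost, so we may assume $\|q_j\|\leq\varrho_0$. Then $z=q-p$ is bounded, $z(0)=\dot z(0)=0$, and $\dot z=O(\sqrt t)$. We may therefore integrate by parts twice with no boundary terms:
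\[
\int_0^\infty\!\big(\|\ddot q\|^2-\|\ddot p\|^2\big)\geq2\int_0^\infty\!\ddot p\cdot\ddot z=20\int_0^\infty\frac{p\cdot(p-q)}{(1+t)^4}.
\]
The last integrand is nonnegative, since $\|q_j\|\leq\|p_j\|$ for all $j$.
\end{proof}

Property~\ref{prp:sharp} applies to the hard nearest-neighbor rule with $N=k+1$ and $\varrho_0=kD/N$, provided $\varrho_0\sin(\pi/N)\geq R$ and $h\geq2D$. So, for every $k$, consensus can take infinite time and proceed at exactly the rate $1/t$, even on a complete graph. It also applies to the rule that holds the flock in a regular $N$-gon of side $h$, which has range $h$ and $\varrho_0\geq Nh/(2\pi)$. Hence $B$ must grow at least linearly with $N$. We have not tried to optimize the powers of $N$ in Theorems~\ref{thm:rate} and~\ref{thm:tube}.

\section{Concluding Remarks}\label{sec:conclusion}

A flock that minimizes its total cost does not need an alignment rule. Under any hard or semialgebraic rule of finite range, its velocities converge at the rate $1/t$, and boids that keep meeting align. Under hard rules of any range, without speed or control limits, its velocity disagreement obeys the exact law \eqref{eq:law}. This confirms the mechanism proposed in \cite{BM} for cooperative flocks with switching neighborhoods.

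For the nearest-neighbor rule with unbounded neighbor distances, we have not shown that the velocities of a dispersing flock converge, and we have not treated slack. We have also not shown that clusters stay bounded under speed and control limits. The main practical question is how much information a boid needs for the flock to be $Q$-efficient, since under Assumption~\ref{as} any finite $Q$ gives alignment at the rate $1/t$.

\begin{thebibliography}{99}

\bibitem{Reynolds} C.~W. Reynolds, ``Flocks, herds and schools: A distributed behavioral model,'' \emph{Computer Graphics}, vol.~21, no.~4, pp.~25--34, 1987.

\bibitem{Egerstedt} M.~Egerstedt, J.~N. Pauli, G.~Notomista, and S.~Hutchinson, ``Robot ecology: Constraint-based control design for long duration autonomy,'' \emph{Annual Reviews in Control}, vol.~46, pp.~1--7, 2018.

\bibitem{BM} L.~E. Beaver and A.~A. Malikopoulos, ``Beyond Reynolds: A constraint-driven approach to cluster flocking,'' in \emph{59th IEEE Conference on Decision and Control}, 2020, pp.~208--213. arXiv:2003.07310.

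\bibitem{Tanner} H.~G. Tanner, A.~Jadbabaie, and G.~J. Pappas, ``Flocking in fixed and switching networks,'' \emph{IEEE Trans. Automatic Control}, vol.~52, no.~5, pp.~863--868, 2007.

\bibitem{CS} F.~Cucker and S.~Smale, ``Emergent behavior in flocks,'' \emph{IEEE Trans. Automatic Control}, vol.~52, no.~5, pp.~852--862, 2007.

\bibitem{Haskovec} J.~Haskovec, ``Flocking dynamics and mean-field limit in the Cucker--Smale-type model with topological interactions,'' \emph{Physica D}, vol.~261, pp.~42--51, 2013.

\bibitem{Chazelle} B.~Chazelle, ``The convergence of bird flocking,'' \emph{Journal of the ACM}, vol.~61, no.~4, 2014.

\bibitem{Bailo} R.~Bailo, M.~Bongini, J.~A. Carrillo, and D.~Kalise, ``Optimal consensus control of the Cucker--Smale model,'' arXiv:1802.01529, 2018.

\bibitem{SS} F.~Santambrogio and W.~Shim, ``A Cucker--Smale inspired deterministic mean field game with velocity interactions,'' arXiv:2009.07519, 2020.

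\bibitem{Strombom} D.~Str\"ombom, ``Towards an attraction-based theory of collective motion,'' arXiv:2612.24545, 2026.

\bibitem{Jond} H.~B. Jond, V.~Bak{\i}rc{\i}o\u{g}lu, L.~E. Beaver, N.~T\"ukenmez, A.~Akbarimajd, and M.~Saska, ``Position-based flocking for persistent alignment without velocity sensing,'' arXiv:2602.22154, 2026.

\bibitem{BM2} L.~E. Beaver and A.~A. Malikopoulos, ``Constraint-driven optimal control for emergent swarming and predator avoidance,'' arXiv:2203.11057, 2022.

\bibitem{Kamm} J.~Kamm, A.~Terpin, and R.~D'Andrea, ``A complete analytical characterization of optimal collision-free motion for two robots,'' arXiv:2610.41558, 2026.

\bibitem{Hollerbach} J.~M. Hollerbach, ``Dynamic scaling of manipulator trajectories,'' \emph{J. Dynamic Systems, Measurement, and Control}, vol.~106, no.~1, pp.~102--106, 1984.

\bibitem{Widman} K.-O. Widman, ``H\"older continuity of solutions of elliptic systems,'' \emph{Manuscripta Mathematica}, vol.~5, pp.~299--308, 1971.

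\bibitem{GHS} M.~Gugat, M.~Herty, and C.~Segala, ``The turnpike property for mean-field optimal control problems,'' arXiv:2303.02005, 2023.

\bibitem{Michel} P.~Michel, ``On the transversality condition in infinite horizon optimal problems,'' \emph{Econometrica}, vol.~50, no.~4, pp.~975--985, 1982.

\bibitem{GG} M.~Giaquinta and E.~Giusti, ``Quasi-minima,'' \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, vol.~1, no.~2, pp.~79--107, 1984.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{Gromov} M.~Gromov, ``Entropy, homology and semialgebraic geometry,'' \emph{Ast\'erisque}, no.~145--146, pp.~225--240, 1987.

\end{thebibliography}
\end{document}
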